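\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\gap}{\text{\upshape NE-gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Uniform Rates and Error Floors for Internal State-Based Natural Policy Gradient in Partially Observable Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how the Nash gap of natural policy gradient in a partially observable Markov potential game depends on the number of iterations $T$ and on the belief error $d_b$ of a finite internal state. Existing bounds for the unregularized method contain the smallest probability that the iterates give to a greedy action, which is unknown before the run. We remove this quantity. We assume tabular softmax policies with $N$ parameters, a uniform start, a small constant step size, an exact Monte Carlo or temporal-difference (TD) critic, and positive visitation of every information state. The best of the first $T$ iterates then has gap $\cO(T^{-\kappa}+d_b^{\kappa})$, where $\kappa>0$ depends only on the size of the problem. We also prove that $\kappa$ must be exponentially small in $N$, already for two agents with a common reward. This holds for the exponent of $T$ with either critic and for the exponent of $d_b$ with the TD critic. In particular, there are games with arbitrarily small $d_b$ and $N=\cO(\log\log(1/d_b))$ in which every TD iterate has gap at least $1/\mathrm{polylog}(1/d_b)$. With the Monte Carlo critic and a smaller step size, the error floor is at most linear in $d_b$.
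\end{abstract}

\section{Introduction}
Teams of robots, vehicles and network nodes act on local measurements and on what their partners transmit. The common information approach \cite{Nayyar} organizes such problems around the data that all agents hold. These data grow with time, so a learning agent must replace them by a finite summary. Finite summaries support provable planning and learning in several classes of partially observable games \cite{Liu,Jordan}. A basic design question is how accurate the summary must be, and how long training must last, for a given learning rule to reach an approximate Nash equilibrium (NE).

We study this question for natural policy gradient (NPG) in partially observable Markov potential games (POMPGs). For a single agent, the rate of NPG does not depend on the number of states \cite{Agarwal}, and the inference error of a finite memory enters additively \cite{Cayci}. For fully observed potential games, rates of $\cO(1/\sqrt T)$ and $\cO(1/T)$ are known under additional assumptions \cite{Zhang,Sun}. Yang and Doan \cite{YD} brought finite internal states to this setting. With other parameters suppressed, their bound on the average gap has order
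\[
\sqrt{1/(aT)}+\sqrt{d_b^2+d_b/a},
\]
where $a$ is the smallest probability that the iterates give to the greedy actions. The same constant appears in \cite{Zhang,Sun}. It is a property of the run, and in \cite{YD} it also scales the belief error. Yang and Doan point out that a richer internal state lowers $d_b$, while a large one may make $a$ small. Their bound therefore leaves open whether an accurate internal state leads NPG to an accurate equilibrium.

The constant $a$ reflects a real obstacle. With one state, NPG is the multiplicative weights method. Building on \cite{Panageas}, Anagnostides et al.\ \cite{Anagnostides} showed that this method can need $2^{\Omega(m\log m)}$ iterations in $m\times m$ potential games. They also proved a doubly exponential lower bound for fictitious play with many players. Their upper bound, $\exp(\cO(1/\varepsilon^2))$ for accuracy $\varepsilon$, applies to a lazy alternating variant. Log-barrier regularization removes $a$ \cite{Zhang}, but it also changes the algorithm. To our knowledge, no rate that is uniform over games of a given size was known for the unmodified method, even in normal-form potential games. The closest result of this type concerns optimistic multiplicative weights in zero-sum matrix games \cite{OMWU}. Its proof, like ours, selects a favorable scale by a pigeonhole argument.

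\noindent\textbf{Main Contributions.} We analyze unregularized tabular NPG with a uniform start, exact critics, the step size of \cite{YD} or any smaller one, and the visitation assumption of \cite{YD}. First, we prove a best-iterate bound $C(T^{-\kappa}+d_b^\kappa)$ against all history-dependent deviations. The constant $C$ is explicit, and $1/\kappa\le(2nS)^{\cO(N)}$ for $n$ agents, $S$ closed-loop states and $N$ policy parameters. Second, we construct two-agent games that force $\kappa\le2^{-\Omega(N)}$, for the exponent of $T$ with either critic and for that of $d_b$ with the TD critic. Thus, once $a$ is removed, both square roots in the bound above turn into exponentially small powers. Third, we separate the two critics suggested in \cite{YD}: with a smaller step size, Monte Carlo evaluation has an error floor of $\cO(d_b)$.

The upper bound starts from the estimates of near-critical values and gradient trajectories due to Yomdin \cite{Yomdin} and to D'Acunto and Kurdyka \cite{DK}. We show that these estimates improve by any prescribed factor at some polynomially small scale, and that this forces a long period in which the policy barely moves. The lower bounds use a train of gears that exploits the inertia identified in \cite{Panageas,Anagnostides} exponentially many times.

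\section{Problem Formulation}
\subsection{POMPGs with information sharing}
We use the model of \cite{YD}. There are $n$ agents, a finite state set $\mathcal X$, and finite observation and action sets $\mathcal Y_i$ and $\mathcal U_i$. At time $k$, agent $i$ observes $y_i^k\sim\Omega_i(\cdot|x^k)$, takes an action $u_i^k$, and broadcasts a message $z_i^k$. The next state is drawn from $P(\cdot|x^k,u^k)$. The history $I_i^k$ of agent $i$ consists of its initial information, its observations up to time $k$, its earlier actions, and all earlier messages. A policy maps histories to distributions over actions, and the agents randomize independently.

Rewards $r_i(x,u)$ lie in $[0,1]$. For a discount factor $\beta\in(0,1)$, put $H=1/(1-\beta)$ and $J_i(\pi)=\mathbb E^\pi\sum_{k\ge0}\beta^kr_i(x^k,u^k)$. The distance from equilibrium is measured by
\[
\gap(\pi)=\max_i\,\sup_{\pi_i'}\big[J_i(\pi_i',\pi_{-i})-J_i(\pi)\big],
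\]
where $\pi_i'$ ranges over all history-dependent policies.

The game is a POMPG if there is a function $\phi(x,u)\in[0,1]$ such that $\Phi(\pi)=\mathbb E^\pi\sum_{k\ge0}\beta^k\phi(x^k,u^k)$ satisfies
\begin{equation}
J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi).
\label{eq:potential}
\end{equation}
We need \eqref{eq:potential} only for the controllers defined next.

\subsection{Finite Internal State-Based Policies}
The agents keep a shared internal state $w^k$ and local internal states $l_i^k$, all in finite sets. The message $z_i^k$ is a function of $(l_i^k,y_i^k,u_i^k)$. Fixed maps compute $w^{k+1}$ from $(w^k,z^k)$ and $l_i^{k+1}$ from $(l_i^k,y_i^k,u_i^k)$. A finite-state controller $\pi_i(\cdot|\hat h_i)$ acts on the information state $\hat h_i=(w,l_i,y_i)$, which is determined by the agent's history. Let $\Pi$ be the set of profiles of such controllers.

The \emph{closed-loop state} $s=(x,w,l,y)$ is a controlled Markov chain with a fixed initial distribution. Let $S$ be the number of its reachable values. We call a reachable pair $j=(i,\hat h_i)$ a \emph{cell} and write $\pi_j=\pi_i(\cdot|\hat h_i)$. The cell of agent $i$ at $s$ is $j_i(s)$. The number of policy parameters $N$ is the number of cell--action pairs. For $\pi,\pi'\in\Pi$ we put
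\[
\|\pi-\pi'\|=\max_s\sum_{i=1}^n\|\pi_{j_i(s)}-\pi'_{j_i(s)}\|_1 .
\]

\section{Internal State Natural Policy Gradient}
For $\pi\in\Pi$, let $d^\pi(s)=(1-\beta)\sum_k\beta^k\Pr^\pi(s^k=s)$. Write $d^\pi(j)$ for the mass of cell $j$ and $d^\pi(\cdot|j)$ for the conditional distribution of $s$. As in \cite{YD,Zhang}, we assume throughout that
\begin{equation}
M=\sup_{\pi\in\Pi}\max_j\frac1{d^\pi(j)}<\infty.
\label{eq:M}
\end{equation}

Let $V_i^\pi(s)$ be the return of agent $i$ from $s$, and let $Q_i^\pi(s,u)$ be its return when its own first action is $u\in\mathcal U_i$. An agent can evaluate its cell $j$ in two standard ways. The \emph{Monte Carlo critic} averages returns:
\[
Q^{\rm MC}(j,u)=\sum_sd^\pi(s|j)\,Q_i^\pi(s,u).
\]
The \emph{TD critic} bootstraps from the next cell $j'$ of the agent:
\begin{equation}
Q^{\rm TD}(j,u)=\mathbb E\Big[r_i+\beta\sum_{u'}\pi_{j'}(u')\,Q^{\rm TD}(j',u')\Big].
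\label{eq:TD}
\end{equation}
Here $s\sim d^\pi(\cdot|j)$, agent $i$ plays $u$, and the others follow $\pi$. The right side of \eqref{eq:TD} is a $\beta$-contraction, so the solution is unique. Both critics take values in $[0,H]$, and we assume that they are computed exactly. It is well known that they can differ under partial observability \cite{Singh}; see \cite{Gozel} for a recent single-agent analysis.

Subtracting the $\pi_j$-mean from a critic gives its advantage. We write $A^\pi$ for the Monte Carlo advantage and $\hat A^t$ for the advantage of the chosen critic at $\pi^t$. With $\alpha=\eta H$, the softmax NPG update is
\begin{equation}
\pi_j^{t+1}(u)\propto\pi_j^t(u)\exp\big(\alpha\hat A^t(j,u)\big).
\label{eq:NPG}
\end{equation}
Apply the policy gradient theorem to $J_i$ and to $\Phi$. By \eqref{eq:potential} and \eqref{eq:M}, $A^\pi$ does not change when $r_i$ is replaced by $\phi$. Moreover, the derivative of $\Phi$ in a direction $\Delta$ tangent to $\Pi$ is
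\begin{equation}
H\sum_jd^\pi(j)\sum_u\Delta_j(u)A^\pi(j,u).
\label{eq:grad}
\end{equation}

\begin{algorithm}[t]
\caption{Internal State NPG \cite{YD}}
\label{alg:npg}
\DontPrintSemicolon
\KwInput{Step size $\eta$, a critic, and the uniform policy $\pi^0$}
\For{$t=0$ \KwTo $T-1$}{
Evaluate $\hat A^t$ and apply \eqref{eq:NPG} in all cells at once\;
}
\KwOutput{Policies $\pi^0,\ldots,\pi^T$}
\end{algorithm}

\section{Main Results}
The \emph{belief error} $d_b$ is the smallest number for which there are distributions $b(\cdot|j)$ with
\[
\big\|\Pr(s^k\in\cdot\,|\,I_i^k)-b(\cdot\,|\,j_i(s^k))\big\|_{\TV}\le d_b
\]
almost surely, for all $i$ and $k$, all policies of agent $i$, and all finite-state controllers of the other agents. The quantity in \cite{YD} conditions on common information only. We condition on the agent's whole history because deviations may use it. In a fully observed game, $d_b=0$.

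\begin{thm}\label{thm:upper}
Consider a POMPG that satisfies \eqref{eq:M}. Let $0<\eta\le(1-\beta)^2/(2n)$ and $C=64NM/(\eta(1-\beta)^2)$. There is $\kappa>0$, depending only on $n$, $S$ and $N$, with $1/\kappa\le(2nS)^{\cO(N)}$, such that Algorithm \ref{alg:npg} satisfies the following for all $T\ge1$.

(a) With either critic,
\[
\min_{t\le T}\gap(\pi^t)\le C\big(T^{-\kappa}+d_b^{\,\kappa}\big).
\]

(b) With the Monte Carlo critic and $\eta\le(1-\beta)^3/(24nM^2)$,
\[
\min_{t\le T}\gap(\pi^t)\le C\,T^{-\kappa}+\frac{4d_b}{(1-\beta)^2}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
Fix $\beta\in(0,1)$, $0<\eta\le(1-\beta)^2/4$, an integer $L\ge24$, and $0<\varepsilon\le2^{-6L}$. Put $\Lambda=2^{L-9}$. There are two-agent common-reward games with the following properties. In both, $N$, $S$ and $M$ depend only on $L$ and are $\Theta(L)$.

(a) In the first game, $d_b=0$. With either critic, Algorithm \ref{alg:npg} has $\gap(\pi^t)\ge\varepsilon$ for all $t\le\varepsilon^{-\Lambda}$.

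(b) Suppose also that $\varepsilon^\Lambda\le\eta\beta^2$. In the second game, $d_b\le\varepsilon^\Lambda$. With the TD critic, Algorithm \ref{alg:npg} has $\gap(\pi^t)\ge\varepsilon$ for all $t\ge0$, and $\gap(\pi^t)\ge1/100$ for all large $t$.

The profitable deviations are finite-state controllers.
\end{thm}

\begin{remark}
Let $\varepsilon\to0$ in Theorem \ref{thm:lower}. It follows that neither exponent in Theorem \ref{thm:upper}(a) can exceed $1/\Lambda=2^{-\Omega(N)}$, however $C$ depends on $n,S,N,M,\beta$ and $\eta$. For games of these sizes, Theorem \ref{thm:upper} gives $\kappa\ge2^{-\cO(N\log N)}$. The optimal $\log(1/\kappa)$ is thus determined up to a factor $\cO(\log N)$. With $S=1$, Theorem \ref{thm:upper} also gives a uniform polynomial rate for simultaneous multiplicative weights in normal-form potential games of each fixed size.
\end{remark}

\begin{remark}
Take $\varepsilon=2^{-6L}$ and let $L$ grow. Part (a) of Theorem \ref{thm:lower} shows that accuracy $2^{-\cO(N)}$ can take doubly exponentially many iterations. In part (b), $N=\cO(\log\log(1/d_b))$, and no iterate has a gap below $(4\log_2(1/d_b))^{-6}$. Part (b) also shows that the best iterate in Theorem \ref{thm:upper}(a) cannot be replaced by the last iterate or by the average gap. There is no conflict with \cite{YD}, because $a$ tends to zero along this run.
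\end{remark}

\begin{remark}
For a step size as in Theorem \ref{thm:upper}(b), the second game separates the critics. Monte Carlo evaluation reaches a gap of $\cO(H^2\varepsilon^\Lambda)$, whereas TD evaluation never goes below $\varepsilon$. Our lower bounds concern Algorithm \ref{alg:npg} and do not apply to its regularized variants.
\end{remark}

\subsection{Proof of Theorem \ref{thm:upper}}
The argument rests on three lemmas, which are proved in the Appendix. The first collects the effects of the belief error.

\begin{lem}\label{lem:belief}
For all $\pi,\pi'\in\Pi$, cells $j$ and actions $u$,
\begin{align}
&\gap(\pi)\le H\max_{j,u}A^\pi(j,u)+4H^2d_b,\label{eq:gap}\\
&\|d^\pi(\cdot|j)-d^{\pi'}(\cdot|j)\|_{\TV}\le\min\{2d_b,\,MH\|\pi-\pi'\|\},\label{eq:cond}\\
&|A^\pi(j,u)-A^{\pi'}(j,u)|\le4MH^2\|\pi-\pi'\|.\label{eq:lip}
\end{align}
If $\pi$ has full support, its TD advantage is within $4H^2d_b$ of $A^\pi$.
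\end{lem}

We use the square-root coordinates familiar from replicator dynamics \cite{Akin}. Let $Z\subset\mathbb R^N$ be the product of one unit sphere per cell. For $z\in Z$, set $\pi_j(u)=z_{j,u}^2$ and $F(z)=\Phi(\pi)$. Let $\nabla F$ be the gradient of $F$ along $Z$. For a level $\rho$ in the interval $\Phi(\Pi)$ and for $v>0$, define
\[
m(\rho)=\min_{z\in Z:\,F(z)=\rho}\|\nabla F(z)\|_2,\quad
\cK(v)=\{\rho:m(\rho)\le v\}.
\]
The compact set $\cK(v)$ contains the potential levels at which the algorithm can be slow. Put $\Phi_t=\Phi(\pi^t)$ and
\[
B=\frac{16NMH}{\eta},\qquad\sigma_t^2=\sum_{j,u}\pi_j^t(u)\hat A^t(j,u)^2 .
\]
Note that $B\ge32NMH^3$. Let $\delta=8H^2d_b$ in case (a) of the theorem and $\delta=0$ in case (b). In both cases $|\hat A^t-A^{\pi^t}|\le\delta$.

\begin{lem}\label{lem:step}
For every $t$, we have $\|\pi^{t+1}-\pi^t\|\le\sigma_t$ and
\begin{equation}
\Phi_{t+1}-\Phi_t\ge\sigma_t^2/B-2\delta^2.
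\label{eq:ascent}
\end{equation}
Every $\rho$ in the closed interval between $\Phi_t$ and $\Phi_{t+1}$ satisfies
\begin{equation}
m(\rho)\le B(\sigma_t+\delta).
\label{eq:level}
\end{equation}
\end{lem}

\begin{lem}\label{lem:sard}
There is an integer $D\le(2nS)^{\cO(N)}$, depending only on $n$, $S$ and $N$, with the following properties.

(i) We have $\int_{\Phi(\Pi)}d\rho/m(\rho)\le D$, and each $\cK(v)$ is a union of at most $D$ intervals.

(ii) For each $\vartheta\in(0,1/2]$ there is $v\in[\vartheta^D,1]$ such that $\cK(v)$ has Lebesgue measure at most $\vartheta v$.
\end{lem}

\begin{remark}
Part (i) is a version of the bounds in \cite{Yomdin,DK} and gives $|\cK(v)|\le Dv$ at every scale. Part (ii) replaces $D$ by an arbitrarily small factor at one scale. This is what makes the rate polynomial.
\end{remark}

\noindent\textbf{Proof of Theorem \ref{thm:upper}}: Fix $\varepsilon\in(0,1]$ and set
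\[
R=\lceil3B/\varepsilon\rceil+1,\qquad
\vartheta=\frac{\varepsilon^2}{27B^6DR^{4D+1}}.
\]
Take $v$ from Lemma \ref{lem:sard}(ii). Let $T_0=\lfloor8B^3D/v\rfloor+1$, $T_k=R^kT_0$ and $T_*=T_{4D+1}$. For $0\le k\le4D$, epoch $k$ consists of the iterations $T_k\le t<T_{k+1}$. Assume for now that
\begin{equation}
\delta\le\min\Big\{\varepsilon,\ \frac v{4B^2},\ \sqrt{\frac{\vartheta v}{2T_*}}\Big\}.
\label{eq:small}
\end{equation}
By \eqref{eq:ascent}, the potential falls by at most $\vartheta v$ over any range of iterations up to $T_*$.

\emph{Step 1: some epoch gains at most $2\vartheta v$.} Suppose instead that $\Phi_{T_{k+1}}-\Phi_{T_k}>2\vartheta v$ for all $k$. The interval
\[
\mathcal I_k=[\Phi_{T_k}-\vartheta v,\ \Phi_{T_{k+1}}+\vartheta v]
\]
contains all potential values of epoch $k$, and no point lies in more than two of these intervals. The set $\cK(v)$ has at most $2D$ boundary points, so some $\mathcal I_k$ contains none. This interval is too long to lie inside $\cK(v)$, and hence it is disjoint from $\cK(v)$.

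For $t$ in that epoch, \eqref{eq:level} and \eqref{eq:small} give $\sigma_t\ge v/(2B)\ge2B\delta$. Therefore $\Phi_{t+1}-\Phi_t\ge\sigma_t^2/(2B)$, and $m\le2B\sigma_t$ on $[\Phi_t,\Phi_{t+1}]$. It follows that
\[
\int_{\Phi_t}^{\Phi_{t+1}}\frac{d\rho}{m(\rho)}\ge\frac{\sigma_t}{4B^2}\ge\frac v{8B^3}.
\]
These ranges do not overlap, and the epoch has at least $T_0$ iterations. The integrals thus add up to more than $D$, which contradicts Lemma \ref{lem:sard}(i).

\emph{Step 2: the policy barely moves in such an epoch.} Let $k$ be an epoch that gains at most $2\vartheta v$, and let all sums run over its iterations. By \eqref{eq:ascent}, $\sum\sigma_t^2\le3B\vartheta v$. Since $T_*\le9B^3DR^{4D+1}/v$, the Cauchy--Schwarz inequality gives
\[
\sum\sigma_t\le\sqrt{3B\vartheta vT_*}\le\varepsilon/B.
\]
By Lemma \ref{lem:step} and \eqref{eq:lip}, $\hat A^t$ stays within $\delta+\varepsilon\le2\varepsilon$ of $A^{\pi^{T_k}}$ throughout the epoch.

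\emph{Step 3: all advantages are small.} Fix $j$ and $u$. One update changes $\log\pi_j(u)$ by at most $\alpha H$, so
\[
\log\pi_j^{T_k}(u)\ge-\log N-\alpha HT_k.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, the logarithm of the normalizer in \eqref{eq:NPG} is at most $\alpha^2\sigma_t^2$. Summing over the epoch and using $\pi_j^{T_{k+1}}(u)\le1$, we obtain
\[
\sum\hat A^t(j,u)\le\frac{\log N}\alpha+HT_k+\alpha\sum\sigma_t^2\le3BT_k .
\]
The epoch has $(R-1)T_k$ iterations, so the average of $\hat A^t(j,u)$ is at most $\varepsilon$. By Step 2, $A^{\pi^{T_k}}(j,u)\le3\varepsilon$. Now \eqref{eq:gap} gives
\begin{equation}
\min_{t\le T_*}\gap(\pi^t)\le3H\varepsilon+4H^2d_b.
\label{eq:almost}
\end{equation}

\emph{Step 4: choice of $\varepsilon$.} We have $1/\vartheta\le(B/\varepsilon)^{\cO(D)}$, so $1/v$ and $T_*$ are at most $(B/\varepsilon)^{\cO(D^2)}$. Hence there is $D'=\cO(D^2)$ such that $T_*\le(B/\varepsilon)^{D'}$ and such that \eqref{eq:small} holds whenever $\delta=0$ or $d_b\le(\varepsilon/B)^{D'}$. Put $\kappa=1/D'$.

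In case (a), take $\varepsilon=B\max\{T^{-\kappa},d_b^\kappa\}$. In case (b), take $\varepsilon=BT^{-\kappa}$. Note that $C=4HB$. If $\varepsilon>1$, the claim holds because the gap never exceeds $H$. Otherwise it follows from \eqref{eq:almost}, where in case (a) we use $4H^2d_b\le\delta\le\varepsilon$. \hfill$\blacksquare$

\section{Worst-Case Environments}
We prove Theorem \ref{thm:lower} by analyzing two environments. In both, the agents broadcast their past observations and actions, and the controllers retain none of them. The cells therefore correspond to the current observations.

We describe policies as distributions over \emph{moves}. Several actions may stand for the same move, and \eqref{eq:NPG} keeps its form when such actions are merged. With an absolute constant number of actions per agent, the uniform policy then induces the rational initial distributions specified below. Throughout this section, $\alpha\le1/4$ and $\lambda=\varepsilon^{1/6}\le2^{-L}$.

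\subsection{The Gear Game}
There are cells $0,\ldots,L$. Agent 1 owns the even cells and agent 2 owns the odd cells. At each time, the state $x$ is drawn independently and uniformly from $\{1,\ldots,L\}$. We view $x$ as the edge between cells $x-1$ and $x$. Each agent observes which of its own cells lies on this edge, so $d_b=0$.

A move is a \emph{position}, taken from $\{0,1\}$ in cell $0$ and from $\mathbb Z_{12}$ in the other cells. Initially, position $0$ has probability $9/10$ and the other positions are equally likely. Let $\langle\cdot\rangle$ be the residue modulo $12$ in $\{-4,\ldots,7\}$. Positions $a$ of cell $x-1$ and $b$ of cell $x$ \emph{mesh} if $\langle b-2a\rangle\in\{0,1,2\}$.

Put $c_j=2^{L+1-j}-1$ and $\omega=\lambda2^{-L-4}/L$. The common reward is $f_x(a,b)/2$, where
\begin{align*}
f_x(a,b)={}&\mathbf 1\{a,b\text{ mesh}\}+\omega c_x\big(\langle b-2a\rangle+4\big)\\
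&+\omega c_0\,a\,\mathbf 1\{x=1\}.
\end{align*}
The first term makes each cell turn twice as fast as its predecessor. The other two terms form a bonus in $[0,\lambda/L]$. Since $c_j-2c_{j+1}=1$ and $c_{L+1}=0$, a cell that advances by one position and stays in mesh raises the total bonus by $\omega$.

Let $p_j$ be the distribution of the position of cell $j$, and let $f=\sum_x\mathbb Ef_x$. Let $q_j(a)$ be the sum of $\mathbb Ef_x$ over the edges at $j$ when cell $j$ plays $a$. Actions do not affect the next state, so both critics give the update
\begin{equation}
p_j^{t+1}(a)\propto p_j^t(a)\exp\big(\alpha_jq_j^t(a)\big),
\label{eq:gear}
\end{equation}
with $\alpha_0=\alpha_L=\alpha/2$ and $\alpha_j=\alpha/4$ otherwise. Let $\Psi^t$ be the expected number of edges out of mesh. Let $\mu_j^t$ be the mode of $p_j^t$, with ties broken by a fixed rule. Put $t_0=\lceil1/(20\alpha\lambda)\rceil$.

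\begin{lem}\label{lem:start}
For $t\le2t_0$, every cell has $p_j^t(0)\ge4/5$. For $t\ge t_0$, we have $\Psi^t\le2\lambda$.
\end{lem}

\begin{lem}\label{lem:slow}
We have $\mu_0^t=0$ for all $t\le\varepsilon^{-5\Lambda}/\alpha$.
\end{lem}

\begin{lem}\label{lem:improve}
If $\mu_0^t=0$, then changing $p_j^t$ in a single cell can raise $f$ by at least $\omega^2/400$.
\end{lem}

\subsection{The Gear Game with a Hidden Trace}
At each time, a task $o\in\{0,1,2\}$ is drawn independently and uniformly, and both agents observe it. Task $0$ is a round of the gear game. In tasks $1$ and $2$, agent 1 picks a sign $u\in\{-1,1\}$ and agent 2 picks a guess $g\in\{-1,0,1\}$, where $0$ means passing. The common reward is
\[
\tfrac12+\tfrac18\big(gu-\tfrac12|g|+\tau u\big).
\]

The \emph{trace} $\tau$ is an unobserved part of the state. Put $d=\varepsilon^\Lambda$. When task $2$ follows task $1$, the trace equals the previous sign with probability $d$. When task $1$ follows task $2$, it equals minus the previous sign with probability $d$. In all other cases, including time $0$, it is zero. A belief that sets $\tau=0$ errs by at most $d$, so $d_b\le d$. The same bound holds for the belief error as defined in \cite{YD}.

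Let $\bar u_o=\tanh\theta_o$ be the mean sign and $\bar g_o$ the mean guess in task $o$. Initially $\bar u_1=1/10$ and $\bar u_2=0$, and the guesses $-1,0,1$ have probabilities in the ratio $1:10^4:1$.

The next cell is independent of the current state and actions, so the TD advantage depends only on the immediate reward. In particular, the cells of task $0$ still follow \eqref{eq:gear}. Under $d^\pi$, the mean trace is $-\beta d\bar u_2/3$ in task $1$ and $\beta d\bar u_1/3$ in task $2$. With $\gamma=\alpha\beta d/24$, the TD updates are therefore
\begin{equation}
\begin{aligned}
\theta_1^{t+1}&=\theta_1^t-\gamma\bar u_2^t+\alpha\bar g_1^t/8,\\
\theta_2^{t+1}&=\theta_2^t+\gamma\bar u_1^t+\alpha\bar g_2^t/8.
\end{aligned}
\label{eq:rotate}
\end{equation}
The log-odds of guess $\pm1$ against passing in task $o$ change by $\alpha(\pm\bar u_o^t-1/2)/8$.

The critic thus makes the two sign cells of agent 1 play matching pennies against each other. Multiplicative weights spirals outward in that game \cite{Bailey}. The sign becomes predictable, but no fixed guess pays on average over the run.

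\begin{lem}\label{lem:spiral}
With the TD critic, each nonzero guess has probability at most $10^{-4}e^{-\alpha t/32}$ at iteration $t$. For all $t\ge10^4/\gamma^2$, we have $\max_o|\bar u_o^t|\ge3/4$.
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}: The claims about $N$, $S$, $M$ and $d_b$ follow from the constructions. The gear cells contribute $Hf/(2L)$ to the return in the first game and $Hf/(6L)$ in the second. By Lemmas \ref{lem:slow} and \ref{lem:improve}, for $t\le\varepsilon^{-5\Lambda}/\alpha$ the gap in either game is at least
\[
\frac{\omega^2}{2400L}=\frac{\lambda^24^{-L}}{614400L^3}\ge\lambda^6=\varepsilon.
\]
Here we used $614400L^3\le4^L\le\lambda^{-2}$. This proves (a).

For (b), let $t\ge10^4/\gamma^2$ and choose a task $o$ with $|\bar u_o^t|\ge3/4$. If agent 2 always guesses the sign of $\bar u_o^t$ in this task, then by Lemma \ref{lem:spiral} the reward per step rises by at least
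\[
\tfrac13\cdot\tfrac18\big(\tfrac14-10^{-4}\big)>\tfrac1{100}.
\]
Finally, $d\le\alpha\beta^2$ and $d\le10^{-4}$ imply $10^4/\gamma^2\le d^{-5}/\alpha$. The two ranges of $t$ therefore cover all iterations. \hfill$\blacksquare$

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:belief}}
The distribution $d^\pi(\cdot|j)$ is an average of posteriors at histories in cell $j$. It is therefore within $d_b$ of $b(\cdot|j)$, and within $2d_b$ of every posterior at such a history. This also gives the first bound in \eqref{eq:cond}.

Let $A_i^\pi(s,u)=Q_i^\pi(s,u)-V_i^\pi(s)\in[-H,H]$. For any policy $\pi_i'$, the performance difference identity \cite{Kakade} reads
\[
J_i(\pi_i',\pi_{-i})-J_i(\pi)=\sum_k\beta^k\,\mathbb E^{\pi_i',\pi_{-i}}A_i^\pi(s^k,u_i^k).
\]
Given $I_i^k$, the action $u_i^k$ is independent of $s^k$. Replacing the posterior of $s^k$ by $d^\pi(\cdot|j)$ changes each expectation by at most $4Hd_b$. This proves \eqref{eq:gap}.

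Put $\nu=\|\pi-\pi'\|$. At each $s$, the two joint action distributions differ by at most $\nu$ in $\ell_1$. In terms of the closed-loop transition matrices,
\[
d^\pi-d^{\pi'}=\beta d^\pi(P_\pi-P_{\pi'})(I-\beta P_{\pi'})^{-1}.
\]
Hence $\|d^\pi-d^{\pi'}\|_1\le H\nu$, and conditioning on a cell of mass at least $1/M$ gives the second bound in \eqref{eq:cond}. The performance difference identity also gives $|V_i^\pi-V_i^{\pi'}|\le H^2\nu/2$, and so $|Q_i^\pi-Q_i^{\pi'}|\le H^2\nu$. Since $A^\pi(j,u)$ is the $d^\pi(\cdot|j)$-average of $A_i^\pi(s,u)$, it changes by at most $2H^2\nu+2MH^2\nu$. This proves \eqref{eq:lip}.

Finally, let $\pi$ have full support. The sample in \eqref{eq:TD} is a transition of the process at an independent geometric time $k$, conditioned on the cell and action of agent $i$. This event is determined by $I_i^{k+1}$. Given $I_i^{k+1}$, the mean of $V_i^\pi(s^{k+1})$ is within $2Hd_b$ of
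\[
\sum_sd^\pi(s|j')V_i^\pi(s)=\sum_{u'}\pi_{j'}(u')Q^{\rm MC}(j',u').
\]
Thus $Q^{\rm MC}$ solves \eqref{eq:TD} up to an error of $2Hd_b$. By contraction, $|Q^{\rm TD}-Q^{\rm MC}|\le2H^2d_b$. Subtracting the means at most doubles this error. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:step}}
Write $\pi=\pi^t$, $\pi'=\pi^{t+1}$, $\Delta=\pi'-\pi$ and $\hat A=\hat A^t$. Let $\varsigma_j^2$ be the variance of $\hat A(j,\cdot)$ under $\pi_j$, so that $\sigma_t^2=\sum_j\varsigma_j^2$.

For $\tau\in[0,1]$, let $p_\tau\propto\pi_je^{\tau\alpha\hat A(j,\cdot)}$. The range of $\hat A(j,\cdot)$ has length at most $H$, and $\alpha H\le1/(2n)$. Hence $1/2\le p_\tau/\pi_j\le2$, and the variance under $p_\tau$ lies in $[\varsigma_j^2/2,2\varsigma_j^2]$. Integrating $\partial_\tau p_\tau=\alpha p_\tau(\hat A-\mathbb E_{p_\tau}\hat A)$ gives
\begin{equation}
\sum_u\Delta_j(u)\hat A(j,u)\ge\frac{\alpha\varsigma_j^2}2,\qquad\|\Delta_j\|_1\le\sqrt2\,\alpha\varsigma_j.
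\label{eq:cell}
\end{equation}
In particular, $\|\Delta\|\le\sqrt{2n}\,\alpha\sigma_t\le\sigma_t$.

Let $Q_\phi\in[0,H]$ be the joint action value of $\phi$ under $\pi$. With $\mathbf u$ ranging over joint actions,
\[
\Phi_{t+1}-\Phi_t=H\sum_{s,\mathbf u}d^{\pi'}(s)\big(\pi'(\mathbf u|s)-\pi(\mathbf u|s)\big)Q_\phi(s,\mathbf u).
\]
At a fixed $s$, switch the agents from $\pi$ to $\pi'$ one at a time. The change caused by agent $i$ differs from the change it would cause alone by at most $\frac H2\|\Delta_{j_i}\|_1\sum_{i'<i}\|\Delta_{j_{i'}}\|_1$. By \eqref{eq:cell}, these differences add up to at most
\[
\frac{nH}4\sum_i\|\Delta_{j_i}\|_1^2\le\frac\alpha4\sum_i\varsigma_{j_i}^2.
\]

Alone, agent $i$ would cause the change $\sum_u\Delta_j(u)A_\phi(s,u)$, where $j=j_i(s)$ and $A_\phi\in[-H,H]$ is its advantage for the reward $\phi$. The average of $A_\phi(s,u)$ under $d^\pi(\cdot|j)$ is $A^\pi(j,u)$. By \eqref{eq:cond}, its average under $d^{\pi'}(\cdot|j)$ is within
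\[
\delta'=\max|\hat A-A^\pi|+2H\min\{2d_b,\,MH\|\Delta\|\}
\]
of $\hat A(j,u)$. Using \eqref{eq:cell} and $\sum_jd^{\pi'}(j)=n$, we get
\begin{align*}
\Phi_{t+1}-\Phi_t&\ge H\alpha\sum_jd^{\pi'}(j)\Big(\frac{\varsigma_j^2}4-\sqrt2\,\varsigma_j\delta'\Big)\\
&\ge H\alpha\Big(\frac{\sigma_t^2}{8M}-4n\delta'^2\Big).
\end{align*}
In case (a), $\delta'\le\delta$ and $4nH\alpha\le2$. In case (b), $\hat A=A^\pi$ and
\[
4n\delta'^2\le32n^2M^2H^4\alpha^2\sigma_t^2\le\sigma_t^2/(16M).
\]
In both cases \eqref{eq:ascent} follows.

Each level $\rho$ between $\Phi_t$ and $\Phi_{t+1}$ is attained at some $\tilde\pi$ on the segment from $\pi$ to $\pi'$, and $\tilde\pi\le2\pi$. By \eqref{eq:grad}, the coordinates of $\nabla F$ at $z=\sqrt{\tilde\pi}$ are $2Hd^{\tilde\pi}(j)z_{j,u}A^{\tilde\pi}(j,u)$. Together with \eqref{eq:lip}, this gives
\[
m(\rho)\le2H\big(\sqrt2\sigma_t+\sqrt N(\delta+4MH^2\sigma_t)\big)\le B(\sigma_t+\delta).
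\]
This proves \eqref{eq:level}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:sard}}
Say that a set has \emph{complexity} $q\ge2$ if it is a Boolean combination of sign conditions on at most $q$ real polynomials of degree at most $q$. We use three standard facts. None of their bounds depends on the coefficients.

(F1) A subset of $\mathbb R^4$ defined by one existential block of $N$ variables and a bounded number of polynomials of degree at most $q$ has complexity $q^{\cO(N)}$. A set defined from sets of complexity $q$ by a first-order formula of bounded length, in a bounded number of variables, has complexity $q^{\cO(1)}$. Both statements follow from quantifier elimination \cite[Thm.~14.16]{BPR}.

(F2) Suppose that a planar set of complexity $q$ has exactly one point above all but finitely many points of an interval. After $q^{\cO(1)}$ points are deleted from the interval, the set is the graph of a monotone $C^1$ function over each remaining subinterval. This follows from cylindrical decomposition \cite[Chs.~5 and 11]{BPR}.

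(F3) If $G$ is a univariate polynomial of degree at most $q$ and $E\subset[-1,1]$ has positive measure, then $\max_{[-1,1]}|G|\le(8/|E|)^q\sup_E|G|$. This is the Remez inequality \cite[Sec.~5.1]{BE}.

\emph{A curve of slowest points.} If $F$ is constant, the lemma is trivial, so assume that it is not. By Cramer's rule, $F$ is a ratio of polynomials of degree at most $2nS$ whose denominator has no zero on $Z$. The same holds for $\|\nabla F\|_2^2$ with degree $\cO(nS)$.

Let $Z_\rho$ be the compact set of minimizers in the definition of $m(\rho)$. Almost every point of $\mathbb R^N$ has a unique nearest point in a given nonempty compact set. By Fubini's theorem, we can fix $c\in\mathbb R^N$ with a unique nearest point $\Gamma(\rho)\in Z_\rho$ for almost every $\rho$. The exceptional set of levels is semialgebraic and null, hence finite.

For each coordinate $k$, the set
\[
\big\{\big(F(z),\|\nabla F(z)\|_2,\|z-c\|_2^2,z_k\big):z\in Z\big\}
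\]
has complexity $(2nS)^{\cO(N)}$ by (F1), since the equations of $Z$ can be merged into one sum of squares. For each value of the first coordinate, keep the points whose second and third coordinates are lexicographically smallest. Then drop the third coordinate. The resulting set has dimension at most one, and above each nonexceptional $\rho$ it is the single point $(\rho,m(\rho),\Gamma_k(\rho))$. By (F1), its three planar projections also have complexity $(2nS)^{\cO(N)}$.

A planar set with empty interior lies in the zero set of the product of the nonzero polynomials that describe it. Combining this with (F2), and taking all $k$ together, we obtain an integer $D_0\le(2nS)^{\cO(N)}$ with two properties.
\begin{itemize}
\item The interval $\Phi(\Pi)$ is a union of at most $D_0$ points and at most $D_0$ open intervals, called pieces. On each piece, $m$ and all $\Gamma_k$ are monotone and $C^1$.
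\item There is a nonzero polynomial $G$ of degree at most $D_0$ such that $G(m(\rho),\Gamma_k(\rho))=0$ on all pieces and for all $k$.
\end{itemize}

\emph{Part (i).} Differentiating $F(\Gamma(\rho))=\rho$ gives $1\le m(\rho)\sum_k|\Gamma_k'(\rho)|$. Thus every subinterval $\mathcal J$ of a piece satisfies
\begin{equation}
\int_{\mathcal J}\frac{d\rho}{m(\rho)}\le\sum_{k=1}^N|\Gamma_k(\mathcal J)|.
\label{eq:length}
\end{equation}
The integral over $\Phi(\Pi)$ is therefore at most $2ND_0$. Since $m$ is monotone on each piece, $\cK(v)$ is a union of at most $2D_0$ intervals.

\emph{Part (ii).} Put $\vartheta_0=\vartheta/(3ND_0)$, $R_0=D_0(8/\vartheta_0)^{D_0}$ and $\zeta=\vartheta_0/R_0^2$. Write $G(\mu,y)=\sum_a\mu^aG_a(y)$ and $g_a=\max_{[-1,1]}|G_a|$. There are at most $D_0^2$ values $\mu>0$ at which two of the nonzero monomials $g_a\mu^a$ are equal. Hence some interval $(\zeta^{\ell+1},\zeta^\ell)$ with $0\le\ell\le D_0^2$ contains none of these values. Set $v=\zeta^\ell/R_0$.

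The range $[\vartheta_0v,v]$ is separated from each of these values by a factor of at least $R_0$. On this range, one fixed monomial $g_a\mu^a$ therefore exceeds every other by a factor of at least $R_0$. Consequently, if $\mu\in[\vartheta_0v,v]$, $|y|\le1$ and $G(\mu,y)=0$, then $y$ belongs to
\[
E=\{y\in[-1,1]:|G_a(y)|\le D_0g_a/R_0\}.
\]
By (F3), $|E|\le\vartheta_0$.

On each piece, the levels with $\vartheta_0v<m(\rho)\le v$ form an interval $\mathcal J$, and $\Gamma_k(\mathcal J)\subset E$ for all $k$. By \eqref{eq:length}, $|\mathcal J|\le vN\vartheta_0$. By the bound from part (i), $|\cK(\vartheta_0v)|\le2ND_0\vartheta_0v$. Altogether,
\[
|\cK(v)|\le3ND_0\vartheta_0v=\vartheta v.
\]
Since $\vartheta\le1/2$, we have $v\ge\zeta^{D_0^2+1}\ge\vartheta^D$ for some integer $D=(ND_0)^{\cO(1)}$. We may take $D\ge2ND_0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:start}}
Let $\psi_j(a)$ be the expected number of edges at $j$ that are out of mesh when cell $j$ plays $a$. Let $e_j\in\{1,2\}$ be the number of edges at $j$. The bound on the bonus gives
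\begin{equation}
q_j(a)-e_j+\psi_j(a)\in[0,\lambda],\qquad f-L+\Psi\in[0,\lambda].
\label{eq:bonus}
\end{equation}

Call a position \emph{stray} if it does not mesh with position $0$ of some neighboring cell. In cell $L$, these are the positions outside $\{0,1,2\}$. In every other cell, all nonzero positions are stray, because $\langle-2\rangle$ and $\langle-4\rangle$ lie outside $\{0,1,2\}$.

Suppose that $p_j(0)\ge4/5$ in all cells. Then $\psi_j(0)\le2/5$, and $\psi_j(a)\ge4/5$ for stray $a$. Hence
\begin{equation}
q_j(a)\le q_j(0)-1/3\quad\text{for stray }a.
\label{eq:stray}
\end{equation}
If this assumption holds at all iterations before $t\le2t_0$, then \eqref{eq:gear} shows that the stray positions of each cell have total probability at most $e^{-\alpha t/12}/9$ at iteration $t$. Thus $p_j^t(0)\ge4/5$ for $j<L$.

In cell $L$, we have $q_L(a)-q_L(0)\le1-p_{L-1}(0)+\lambda$ for all $a$. The log-odds against position $0$ therefore grow by at most
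\[
\frac\alpha2\Big(\frac{1+12/\alpha}9+2t_0\lambda\Big)<0.75<\log\frac94 .
\]
The odds start at $1/9$, so $p_L^t(0)\ge4/5$ as well. The first claim follows by induction.

An edge is in mesh when neither of its positions is stray. Hence $\Psi^{t_0}\le(L+1)e^{-1/(240\lambda)}\le\lambda$. Lemma \ref{lem:step}, applied to the gear game with $d_b=0$, shows that $f$ never decreases. By \eqref{eq:bonus}, $\Psi^t\le2\lambda$ for all $t\ge t_0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:slow}}
For $t\ge t_0$, positions of adjacent cells with probabilities at least $1/12$ and $1/24$ must mesh, since $\Psi^t<1/288$. For $t\le2t_0$, all modes are $0$. So adjacent modes always mesh. Define integers $n_j^t\equiv\mu_j^t\pmod{12}$ by
\begin{equation}
n_0^t=\mu_0^t,\qquad n_j^t-2n_{j-1}^t\in\{0,1,2\}.
\label{eq:lift}
\end{equation}

We claim that $|n_j^{t+1}-n_j^t|\le2$. This is clear for $j=0$ and for $t<t_0$, so let $j\ge1$ and $t\ge t_0$. One update changes a probability by a factor of at most $2$. Hence $\mu_j^{t+1}$ and $\mu_j^t$ both mesh with $\mu_{j-1}^t$, and they differ by at most $2$ modulo $12$. By induction on $j$ and \eqref{eq:lift}, we also have $|n_j^{t+1}-n_j^t|\le6$. The claim follows.

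Suppose that $\mu_0^{t_*}=1$, so that $n_L^{t_*}\ge2^L$. For $1\le k\le K=\lfloor2^L/6\rfloor$, let $t_k\le t_*$ be the first iteration with $n_L\ge6k$. Then $t_1>2t_0$ and $n_L^{t_k}\in\{6k,6k+1\}$. The modes of cell $L$ at $t_k$ and $t_{k+1}$ are thus at circular distance at least $5$.

Let $\bar q_j$ be the mean of $q_j$ under $p_j$. From iteration $t_0$ on, \eqref{eq:bonus} and Lemma \ref{lem:start} give
\begin{equation}
q_j(a)-\bar q_j\le3\lambda-\psi_j(a).
\label{eq:adv}
\end{equation}
For $t\ge2t_0$, let $W(t)$ count the iterations in $[t_0,t)$ at which the mode of cell $L$ is at distance at least $3$ from $a=\mu_L^t$. At each of them, $a$ does not mesh with the mode of cell $L-1$, so $\psi_L(a)\ge1/12$. By Jensen's inequality, one update raises $\log p_L(a)$ by at most $\frac\alpha2(q_L(a)-\bar q_L)$. Since $p_L^t(a)\ge1/12$,
\[
-\log12\le\frac\alpha2\Big(3\lambda(t-t_0)-\frac{W(t)}{12}\Big).
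\]
Using $t-t_0\ge1/(20\alpha\lambda)$, we get $W(t)\le1236\lambda(t-t_0)$.

Every iteration in $[t_0,t_k)$ is counted by $W(t_k)$ or by $W(t_{k+1})$. Since $\lambda\le2^{-24}$,
\[
t_k-t_0\le2472\lambda(t_{k+1}-t_0)\le\sqrt\lambda\,(t_{k+1}-t_0).
\]
We have $t_1-t_0\ge1/\alpha$ and $(K-1)/2\ge2^{L-4}=32\Lambda$. Therefore $t_*>\lambda^{-32\Lambda}/\alpha\ge\varepsilon^{-5\Lambda}/\alpha$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:improve}}
Call a position \emph{heavy} if its probability is at least $\zeta=\omega/200$. All modes are heavy. Recall that $f$ is affine in each $p_j$, with coefficients $q_j$.

Suppose first that a heavy position $a$ of a cell $j$ does not mesh with the mode of a neighbor. If $t<t_0$, then $a$ is stray, and by \eqref{eq:stray} moving its mass to position $0$ gains at least $\zeta/3$. If $t\ge t_0$, then by \eqref{eq:adv} redistributing its mass according to $p_j$ gains at least $\zeta(1/12-3\lambda)$. Both gains exceed $\omega^2/400$.

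Otherwise, every heavy position of a cell $j\ge1$ is represented by an integer in $2n_{j-1}+\{0,1,2\}$, with $n_j$ as in \eqref{eq:lift}. Positions of cell $0$ represent themselves. Each representative in cell $j$ is within $2$ of $n_j$. For heavy $a$ and $b$ in cells $x-1$ and $x$, the integer $b-2a$ thus lies in $[-4,6]$ and equals $\langle b-2a\rangle$.

Let $a_j$ be the smallest representative in cell $j$. Say that edge $x$ \emph{blocks} cell $x$ if $a_x-2a_{x-1}\ge2$, and that it blocks cell $x-1$ otherwise. There are $L$ edges and $L+1$ cells, so some cell $j$ is not blocked. Move the mass of $a_j$ to $a_j+1$. This is also possible for $j=0$, since $a_0=\mu_0^t=0$.

If $j\ge1$, every heavy position $a$ of cell $j-1$ has $a_j-2a\le1$. The move raises this residue by $1$ and cannot break the mesh. If $j<L$, every heavy position $b$ of cell $j+1$ has $b-2a_j\ge2$. The move lowers this residue by $2$ and again cannot break the mesh. Against heavy positions of the neighbors, the total gain is therefore at least $\omega(c_j-2c_{j+1})=\omega$.

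With probability at most $24\zeta$, some neighbor plays a position that is not heavy, and the loss is then at most $3$. Hence
\[
q_j(a_j+1)-q_j(a_j)\ge\omega-96\zeta\ge\omega/2.
\]
The move raises $f$ by at least $\zeta\omega/2=\omega^2/400$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:spiral}}
Note that $\gamma\le1/500$. Define the energy
\[
\mathcal E(\theta)=\sum_{o=1}^2\log\cosh\theta_o=-\frac12\sum_{o=1}^2\log(1-\bar u_o^2).
\]
It has gradient $\bar u$ and Hessian $\mathrm{diag}(\cosh^{-2}\theta_o)$, and it is $1$-Lipschitz in $\ell_1$. Its initial value lies in $[0.005,0.006]$. We split \eqref{eq:rotate} into the rotation $\gamma(-\bar u_2,\bar u_1)$ and the perturbation $\alpha\bar g/8$. The rotation is orthogonal to the gradient, so it raises $\mathcal E$ by an amount in $[0,\gamma^2]$.

We prove by induction on $t$ that
\begin{equation}
\Big|\sum_{k<t}\bar u_o^k\Big|\le t/4,\qquad o=1,2.
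\label{eq:avg}
\end{equation}
Suppose that this holds at all earlier iterations. Then each nonzero guess has probability at most $10^{-4}e^{-\alpha k/32}$ at iteration $k<t$. The perturbations before iteration $t$ have total $\ell_1$ norm at most
\[
2\cdot10^{-4}\cdot\frac\alpha8\Big(1+\frac{32}\alpha\Big)<10^{-3}.
\]
Hence $0.004\le\mathcal E(\theta^k)\le0.007+\gamma^2k$ for $k\le t$.

If $t\le1/(100\gamma^2)$, then $(\bar u_o^k)^2\le2\mathcal E(\theta^k)<1/16$ for all $k\le t$, which gives \eqref{eq:avg}. Otherwise, sum \eqref{eq:rotate} and use $|\theta_o|\le\mathcal E(\theta)+\log2$ and $|\theta_o^0|\le0.11$. We obtain
\[
\Big|\sum_{k<t}\bar u_o^k\Big|\le\frac{1+\gamma^2t}\gamma\le101\gamma t\le\frac t4 .
\]
This completes the induction and proves the bound on the guesses.

Now suppose that $\mathcal E(\theta^k)\le1$. Along the next rotation, $\cosh\theta_o\le e^{1+\gamma}\le3$, so the Hessian is at least $1/9$ times the identity. Also, $\mathcal E(\theta^k)\ge0.004$ implies $\|\bar u^k\|_2^2\ge1-e^{-0.004}$. The rotation thus raises $\mathcal E$ by at least $2\cdot10^{-4}\gamma^2$. It follows that $\mathcal E$ exceeds $1$ by iteration $10^4/\gamma^2$ and stays above $0.999$ afterwards. If both $|\bar u_o|$ were below $3/4$, the energy would be below $\log(16/7)<0.9$. This proves the second claim. \hfill$\blacksquare$

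\end{document}
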